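# A Tale of Three Fronts: Which Pareto Trade-Offs Can Multi-Task Bilevel Learning Secure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) treat multi-task bilevel learning (MTBL) with a merely convex lower level as an equality constrained multi-objective optimization (ECMO) problem. This lets the upper level choose among lower-level minimizers, a choice that in deployment belongs to the training algorithm. We ask which trade-offs the upper level can secure against every accurate, continuous lower-level solver. They form a robust front between the optimistic and pessimistic fronts. For objectives that are affine, or quasiconcave, in the lower-level variable, we characterize this front topologically and determine exactly when its weighted Chebyshev values are computable. With $p$ upper-level degrees of freedom and $S$ tasks, they are computable if and only if $p=1$, $S\le3$, or $(p,S)=(2,4)$. In every other case it is undecidable whether the robust value equals the optimistic or the pessimistic value, although both of those are computable. This already happens when three smooth convex training losses are weighted for five fixed validation criteria.

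## 1 Introduction

**1) Background and Motivation:** Consider the problem

$$\min_{x\in X,\,y}\ F(x,y)=[f_1(x,y),\dots,f_S(x,y)]^\top\quad\text{s.t. } y\in\mathcal M(x):=\arg\min_y g(x,y).\tag{MTBL}$$

Under lower-level general convexity (LLGC), $g(x,\cdot)$ is convex but may have many minimizers. Zhang et al. (2026) replace the constraint by $\nabla_yg=0$ and explore the Pareto front of the resulting ECMO problem by weighted Chebyshev (WC) scalarization. Their main application is data weighting, where $x$ mixes training sets and the $f_s$ are validation criteria.

ECMO returns a pair $(x,y)$. If the weights $x$ are handed to a training pipeline, that pipeline may select another minimizer. Assuming the worst minimizer at every $x$ is too cautious, however. The output of a regularized solver depends continuously on $x$. It cannot jump from a model that fails one task to a model that fails another, and along the way it may be forced through a model that is good at both. We therefore ask:

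> *Which part of the ECMO Pareto front can be reached by tuning $x$ alone, whichever continuous solver is used, and can that part be computed?*

**2) Overview of Our Approach:** We record, at each $x$, which sets of tasks a single lower-level minimizer can spoil simultaneously. A solver defeats a target exactly when these sets can be traversed continuously. This turns the question into one about maps into a simplex with $S$ vertices. Our contributions are as follows.

- We define the robust WC value and show that it is the worst optimistic value under vanishing convex perturbations of $g$ (Theorem 1). We then give its topological characterization (Theorem 2), which for two tasks is a mountain-pass formula.
- We give a decision algorithm for every computable entry of Table 1 (Theorem 3).
- We prove undecidability for all other entries, even for smooth data weighting (Theorem 4). The entry $(2,5)$ has the shape of the reward-model experiment of Zhang et al.: three training sets and five criteria.

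| | $S\le3$ | $S=4$ | $S\ge5$ |
|---|---|---|---|
| $p=1$ | computable | computable | computable |
| $p=2$ | computable | computable | **undecidable** |
| $p\ge3$ | computable | **undecidable** | **undecidable** |

*Table 1: The robust WC value for semialgebraic data and objectives quasiconcave in $y$.*

Section 2 reviews earlier work. Sections 3–5 present the characterization, the algorithm and the undecidability result. All proofs are in the appendix.

## 2 Related Work

**1) Non-Unique Lower-Level Solutions:** The instability of bilevel problems under perturbation is well known (Caruso et al., 2020), as is the influence of a solver's implicit bias (Vicol et al., 2022). Molodtsov's method recovers the pessimistic value by subtracting a small multiple of the upper objective from $g$ (Loridan & Morgan, 1996). The one-task case of our Corollary 1 is essentially that result. For a WC objective the subtraction can destroy convexity, which is why a third value appears. Continuous approximate selections go back to Cellina (1969). Proposition 1 is a smooth analogue of the inducibility of best replies in generic games (von Stengel & Zamir, 2010).

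**2) Hardness and Undecidability:** Bolte et al. (2024) show that polynomial bilevel optimization is $\Sigma_2^p$-hard. Its optimistic and pessimistic values nevertheless remain computable by quantifier elimination. The closest work in method is Franek & Krčál (2014), who reduce robust solvability of equations to extending maps into spheres. Building on Čadek et al. (2014), they obtain undecidability from dimension four onward. Here the target space varies with $x$, undecidability begins in dimension two, and we locate the entire boundary in $(p,S)$. We know of no earlier computability result for the robust value.

We borrow three algebraic ideas: the encoding of multiplication by commuting words (Büchi & Senger, 1988; Ciobanu & Garreta, 2022), Mihailova's fiber product (see Lyndon & Schupp, 1977), and Nielsen transformations for quadratic word equations (see Diekert & Robson, 1999).

## 3 The Robust Front: Definition and Characterization

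### 3.1 Securable Trade-Offs

**Assumption 1 (LLGC).** The set $X$ is compact, convex and of dimension $p\ge1$. The functions $g,f_s:X\times\mathbb R^q\to\mathbb R$ are continuous, and $g$ is convex in $y$. A closed ball $B$ satisfies $\emptyset\ne\mathcal M(x)\subset\operatorname{int}B$ for all $x$.

This assumption holds throughout. Let $\gamma(x,y)=g(x,y)-\min g(x,\cdot)$ be the lower-level gap, and let $\mathcal D=\{\gamma=0\}$. For a preference $\lambda$ in the strictly positive simplex, put $\phi=\max_s\lambda_sf_s$ and

$$\rho_{\rm opt}=\min_{\mathcal D}\phi,\qquad \rho_{\rm pes}=\inf_{x\in X}\max_{y\in\mathcal M(x)}\phi(x,y).$$

Thus $\rho_{\rm opt}$ is the global value of the WC-scalarized ECMO problem.

**Definition 1 (Robust Value).** A *$\delta$-solver* is a continuous map $\mathsf y:X\to B$ with $\gamma(x,\mathsf y(x))\le\delta$ for all $x$. Set

$$\rho_\delta=\sup_{\delta\text{-solvers }\mathsf y}\ \min_{x\in X}\phi(x,\mathsf y(x)),\qquad\rho_{\rm rob}=\lim_{\delta\downarrow0}\rho_\delta .$$

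A vector $c$ is *securable* if for every $\epsilon>0$ there is $\delta>0$ such that each $\delta$-solver has a point with $F(x,\mathsf y(x))\le c+\epsilon\mathbf 1$. The minimal securable vectors form the *robust front*.

Vanishing strongly convex regularization produces $\delta$-solvers. So does sufficiently long gradient descent when $g$ is smooth. Compactness gives $\rho_{\rm opt}\le\rho_{\rm rob}\le\rho_{\rm pes}$.

The robust values determine the positive part of the robust front. Indeed, for $c>0$ let $t=(\sum_sc_s^{-1})^{-1}$ and $\lambda_s=t/c_s$. Then $c$ is securable if and only if $\rho_{\rm rob}\le t$.

The same value measures sensitivity to errors in $g$.

**Theorem 1.** *We have $\rho_{\rm rob}=\lim_{\delta\downarrow0}\sup_{g'}\rho_{\rm opt}(g')$, where $g'$ ranges over continuous functions, convex in $y$, with $|g'-g|\le\delta$ on $X\times B$. The limit is unchanged if $g'$ must be strongly convex in $y$.*

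For context, the linear independence constraint qualification (LICQ) assumed by Zhang et al. prevents any loss at interior points.

**Proposition 1.** *Let $g$ be $C^2$, and let $(x_0,y_0)\in\mathcal D$ with $x_0$ in the relative interior of $X$. If the Jacobian of $\nabla_yg$ has rank $q$ there, then $F(x_0,y_0)$ is securable.*

We impose no constraint qualification from now on.

### 3.2 A Topological Characterization

**Assumption 2.** Each $f_s(x,\cdot)$ is quasiconcave.

This covers expected costs of a mixed strategy or an occupancy measure, and monotone functions of such costs.

For nonempty $I\subset[S]$ and a threshold $t$, define

$$\bar f_I(x)=\max_{y\in\mathcal M(x)}\min_{s\in I}\lambda_sf_s(x,y),\qquad C_I=\{x:\bar f_I(x)\ge t\}.$$

The set $C_I$ is compact. It is where one minimizer can spoil all tasks in $I$.

Let $\Delta$ be the simplex with vertex set $[S]$. A *section* of a family $(U_I)$ of open subsets of $X$ is a continuous map $\omega:X\to\Delta$ such that $x\in U_I$ whenever $\emptyset\ne I\subset\operatorname{supp}\omega(x)$.

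**Theorem 2.** *Under Assumption 2, $\rho_{\rm rob}\ge t$ if and only if every family of open neighborhoods $U_I\supset C_I$ has a section.*

**Corollary 1.** *Under Assumption 2, $\rho_{\rm rob}=\rho_{\rm pes}$ when $S=1$. When $S=2$,*

$$\rho_{\rm rob}=\inf_{\xi}\max\Big\{\bar f_{\{1\}}(\xi(0)),\ \bar f_{\{2\}}(\xi(1)),\ \max_{\tau\in[0,1]}\bar f_{\{1,2\}}(\xi(\tau))\Big\},$$

*where $\xi$ ranges over continuous paths in $X$.*

**Remark 1.** Two tasks already separate the three values. Let $X=[-1,1]$, $F=y$ and $g=2\operatorname{dist}(y,Q)+x(y_2-y_1)$, where $Q$ is the triangle with vertices $(1,1),(1,3),(3,1)$. The solution set is $\{(1,3)\}$ for $x<0$, all of $Q$ for $x=0$, and $\{(3,1)\}$ for $x>0$. For $\lambda=(\frac12,\frac12)$, Corollary 1 gives $(\rho_{\rm opt},\rho_{\rm rob},\rho_{\rm pes})=(\frac12,1,\frac32)$.

## 4 Algorithm Design for the Robust Value

### 4.1 Reduction to a Finite Problem

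An instance is *semialgebraic* if $X$, $B$ and the graphs of $g,f_s$ are given by Boolean combinations of rational polynomial inequalities. We take $\lambda$ and $t$ rational.

**Definition 2 (Labelled Complex).** A *labelled complex* is a finite simplicial complex $K$ with a subcomplex $N(\sigma)\subset\Delta$ for each simplex $\sigma$, such that $N(\tau)\subset N(\sigma)$ whenever $\tau\subset\sigma$. A *solution* is a continuous map $\omega:|K|\to\Delta$ with $\omega(\sigma)\subset N(\sigma)$ for all $\sigma$.

**Lemma 1.** *From a semialgebraic instance satisfying Assumption 2, one can compute a labelled triangulation of $X$ that has a solution if and only if $\rho_{\rm rob}\ge t$.*

### 4.2 The Computable Cases

**Theorem 3 (Computability).** *Suppose that $p=1$, $S\le3$, or $(p,S)=(2,4)$. There is an algorithm that decides whether $\rho_{\rm rob}\ge t$ for semialgebraic instances satisfying Assumption 2. Hence bisection computes $\rho_{\rm rob}$ to any accuracy.*

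**Remark 2.** The algorithm applies Lemma 1, enumerates the images of the vertices, and solves for the paths traced by the edges. For $S\le3$ this is an integer linear system. For $(2,4)$ the equations are noncommutative, but each edge lies in at most two triangles. Two rounds of elimination then reduce them to Presburger arithmetic.

## 5 Returning to Data Weighting: Undecidability

In data weighting, $X$ is the simplex of weights on $p+1$ training losses and $g(x,y)=\sum_{n=1}^{p+1}x_n\ell_n(y)$.

**Theorem 4 (Undecidability).** *Let $p\ge2$, $S\ge4$ and $(p,S)\ne(2,4)$. Put $q=p+1+2^S$ and $\lambda=\mathbf 1/S$. There are fixed positive, convex, Lipschitz objectives $f_s(y)$ satisfying Assumption 2, and a computable family of semialgebraic data weighting instances, with these properties.*

1. *The losses are convex. Losses and objectives are $C^3$ with bounded second and third derivatives.*
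2. *The ECMO Pareto front is the single point $\mathbf 1$, with $\rho_{\rm opt}=1/S$ and $\rho_{\rm pes}=2/S$.*
3. *Each instance has either $\rho_{\rm rob}=\rho_{\rm opt}$ or $\rho_{\rm rob}=\rho_{\rm pes}$, and no algorithm decides which.*
4. *In the second case, for each $\epsilon>0$ there is a smooth strongly convex $R(y)$ such that, for all small $\mu>0$ and all $x$, the minimizer of $g(x,\cdot)+\mu R$ has $\max_sf_s\ge2-\epsilon$.*

**Remark 3.** By property 4, it is already undecidable whether the front survives every vanishing strongly convex regularizer. The proof also shows that the securable instances are not recursively enumerable. Hence no sound system of checkable certificates, such as a hierarchy of constraint qualifications, covers them all.

**Remark 4.** Assumption 2 cannot be dropped from Theorem 3. For $(p,S)=(2,5)$, replace the five objectives by their convex sum. Its robust value is $5$ in the first case and at least $6$ in the second. So undecidability also holds for single-task bilevel optimization with a convex upper objective.

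## 6 Concluding Remarks

Without a unique lower-level solution, the trade-offs that MTBL can guarantee depend on the topology of the conflicts between tasks. Table 1 settles when they can be computed. Our results concern global values and the worst continuous solver, and we make no efficiency claim for the algorithms. The cost of certifying a front against solvers with a prescribed Lipschitz constant is left open.

# Appendix

## A Proofs of Section 3

### A.1 Proof of Theorem 1

**1)** Let $2\delta<\min_{X\times\partial B}\gamma$, and let $g'$ be admissible. The values of $g'(x,\cdot)$ on $\partial B$ exceed its value at a point of $\mathcal M(x)$. By convexity, its minimizers exist and lie in $B$.

For small $\mu$, the map $x\mapsto\arg\min_{y\in B}\{g'(x,y)+\mu\|y\|^2\}$ is a $3\delta$-solver for $g$. As $\mu\downarrow0$, its graph accumulates only on the solution graph of $g'$. Hence $\rho_{\rm opt}(g')\le\rho_{3\delta}$.

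**2)** Given a $\delta$-solver $\mathsf y$, put

$$g'(x,y)=\max\{g(x,y),\ \min g(x,\cdot)+\delta\}+\mu\|y-\mathsf y(x)\|^2 .$$

This function is continuous and strongly convex in $y$, with minimizer $\mathsf y(x)$. For small $\mu$ it is within $2\delta$ of $g$ on $X\times B$. Its optimistic value is $\min_x\phi(x,\mathsf y(x))$, which gives the reverse inequality. ∎

### A.2 Proof of Proposition 1

Work in the affine hull of $X$. Put $D(y)=\nabla_xg(x_0,y)-\nabla_xg(x_0,y_0)$, and let $L$ bound $\|\nabla^2_{xx}g\|$ on $X\times B$. Fix $\alpha>0$ with $\alpha L<1$ and $x_0+\alpha D(B)\subset X$.

Take any $\delta_k$-solvers $\mathsf y_k$ with $\delta_k\to0$. Brouwer's theorem gives points $x_k=x_0+\alpha D(\mathsf y_k(x_k))$. Every limit point $(\bar x,\bar y)$ of $(x_k,\mathsf y_k(x_k))$ lies in $\mathcal D$ and has $\bar x=x_0+\alpha D(\bar y)$. Taylor's formula yields

$$0\ge g(\bar x,\bar y)-g(\bar x,y_0)\ge\gamma(x_0,\bar y)+\alpha(1-\alpha L)\|D(\bar y)\|^2 .$$

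So $D(\bar y)=0$, $\bar x=x_0$ and $\bar y\in\mathcal M(x_0)$.

Let $d=\bar y-y_0$. The convex function $g(x_0,\cdot)$ is constant on $[y_0,\bar y]$, so $\nabla^2_{yy}g(x_0,y_0)d=0$. The function $x\mapsto g(x,\bar y)-g(x,y_0)-\nabla_yg(x,y_0)^\top d$ is nonnegative and vanishes at $x_0$. Its gradient there is zero, so $\nabla^2_{xy}g(x_0,y_0)d=D(\bar y)=0$.

The rank condition forces $d=0$. Hence $(x_k,\mathsf y_k(x_k))\to(x_0,y_0)$ for every such sequence of solvers. ∎

### A.3 Proof of Theorem 2

Define the convex sets

$$Y_I^\delta(x)=\{y\in B:\ \gamma(x,y)<\delta,\ \lambda_sf_s(x,y)>t-\delta\ \ \forall s\in I\},$$

and let $U_I^\delta=\{x:Y_I^\delta(x)\ne\emptyset\}$. These are open neighborhoods of the $C_I$. By compactness, they lie inside any prescribed neighborhoods once $\delta$ is small.

**1)** If $\rho_{\rm rob}\ge t$, some $(\delta/2)$-solver has $\phi>t-\delta$ everywhere. Normalizing the numbers $(\lambda_sf_s(x,\mathsf y(x))-t+\delta)_+$ gives a section of $(U_I^\delta)$.

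**2)** Conversely, let $\omega$ be a section of $(U_I^\delta)$. A point of $Y_I^\delta(x)$ remains in $Y_I^\delta(x')$ for $x'$ near $x$. A partition of unity therefore gives a continuous selection $\mathsf y_I$ of $Y_I^\delta$ on $U_I^\delta$. Put

$$\nu_I(\omega)=|I|\Big(\min_{s\in I}\omega_s-\max_{s\notin I}\omega_s\Big)_+,\qquad\max\emptyset:=0.\tag{1}$$

Sorting the coordinates shows that these weights sum to one. The sets of positive weight form a chain inside $\operatorname{supp}\omega$.

The $\mathsf y_I$ are bounded, so $\mathsf y(x)=\sum_I\nu_I(\omega(x))\mathsf y_I(x)$ is continuous. If $s$ belongs to the smallest set of the chain, all points being averaged lie in $Y^\delta_{\{s\}}(x)$, and so does $\mathsf y(x)$. Thus $\rho_\delta\ge t-\delta$ for every $\delta>0$. ∎

### A.4 Proof of Corollary 1

For $S=1$, every neighborhood of $C_{\{1\}}$ has a section exactly when $C_{\{1\}}=X$. This is the condition $\rho_{\rm pes}\ge t$.

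For $S=2$, suppose a path $\xi$ has value below $t$. Let $U_{\{1\}}$, $U_{\{2\}}$ and $U_{\{1,2\}}$ be the complements of $\xi(0)$, $\xi(1)$ and the whole path. Along $\xi$, a section would move from one vertex of $\Delta$ to the other without entering the edge. This is impossible, so $\rho_{\rm rob}<t$.

If no such path exists, each component of the open set $X\setminus C_{\{1,2\}}$ lies in $C_{\{1\}}$ or in $C_{\{2\}}$. Given neighborhoods, shrink $U_{\{1,2\}}$ into the other two. On $X\setminus U_{\{1,2\}}$, let $\omega$ be the vertex assigned to the component. Any continuous extension to $X$ is a section, so $\rho_{\rm rob}\ge t$. ∎

## B Proofs of Section 4

We use the following standard results.

- Quantifier elimination over the reals is effective. A compact semialgebraic set can be effectively triangulated compatibly with finitely many semialgebraic subsets (Basu et al., 2006).
- The letter-count vectors of a regular language form an effectively semilinear set (Parikh, 1966).
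- The free reductions of the words of a regular language form an effectively regular language (Benois, 1969).
- Presburger arithmetic is decidable, as is emptiness of the intersection of a context-free language with a regular one.

### B.1 Proof of Lemma 1

Compute a triangulation $K_0$ of $X$ in which every $C_I$ is a subcomplex, and identify $X$ with $|K_0|$. Let $K$ be its barycentric subdivision. Write $\beta_\sigma(x)$ for the barycentric coordinate of $x$ at the barycenter of $\sigma\in K_0$.

Label the simplex $\sigma_0\subset\dots\subset\sigma_k$ of $K$ by $\{I:\sigma_0\subset C_I\}$. The solutions are exactly the sections of

$$W_I=\{x:\beta_\sigma(x)>0\text{ for some }\sigma\subset C_I\}.$$

These are open neighborhoods of the $C_I$, so $\rho_{\rm rob}\ge t$ implies solvability.

Conversely, let $\omega$ be a solution and $0<\epsilon<1$. Let $r(x)$ have coordinates proportional to

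$$\Big(\epsilon\beta_\sigma(x)-\sum_{\dim\tau>\dim\sigma}\beta_\tau(x)\Big)_+ .$$

The largest simplex in the chain supporting $x$ receives positive weight, so $r$ is well defined and continuous.

If $r(x)\in W_I$, some $\sigma\subset C_I$ in that chain has total weight less than $\epsilon$ above it. Hence $x$ is within $\epsilon\operatorname{diam}|K_0|$ of $C_I$. For small $\epsilon$, the map $\omega\circ r$ is therefore a section of any prescribed neighborhoods. Theorem 2 completes the proof. ∎

### B.2 A Lemma on Quadratic Equations

Let $\mathbb F$ be a finitely generated free group. Let $H$ be a group of automorphisms permuting its letters, meaning the generators and their inverses. Each unknown ranges over a given regular language of reduced words. A *literal* is $h(w)^{\pm1}$, with $w$ an unknown and $h\in H$, and a *term* is a product of literals. Each occurrence of a constant counts as a fresh unknown with a one-word language.

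**Lemma 2.** *Consider finitely many equations $T=1$ in which each unknown occurs at most twice in total. Designate as outputs some unknowns that occur at most once. The set of output tuples of solutions is effectively a finite union of sets $\{(T_1(\mathbf z),\dots,T_k(\mathbf z))\}$, where:*

- *the $z_j$ range independently over regular languages;*
- *each $z_j$ occurs at most twice in the terms $T_1,\dots,T_k$ together;*
- *no cancellation occurs within any $T_i$.*

*In particular, the abelianized output tuples form an effectively semilinear set.*

*Proof.* Split and pad the equations with fresh unknowns until each reads $\xi_1\xi_2\xi_3=1$ for three literals. For reduced words, this is equivalent to the letter-for-letter equations

$$\xi_1=z_1z_2^{-1},\qquad\xi_2=z_2z_3^{-1},\qquad\xi_3=z_3z_1^{-1}$$

in fresh unknowns. Regard the outputs as terms. Each unknown now occurs at most twice in the equations and output terms together.

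Choose a finite-index congruence on words that saturates all the languages, is invariant under $H$ and inversion, and has the empty word as a class. Branch over the class of each unknown. A *state* consists of equations, output terms and classes. Apply the first applicable rule.

1. Erase an unknown whose class is the empty word.
2. Delete an equation with both sides empty. Discard the state if an equation has exactly one empty side.
3. Suppose the leading literals $\xi,\zeta$ of the two sides of an equation involve the same unknown $w$. They have equal length, so they must coincide, and $w$ occurs nowhere else. The condition has the form $w=h(w)$ or $w=h(w)^{-1}$, and so is context-free. Cancel both literals if the class of $w$ contains such a word. Otherwise discard the state.
4. If the leading literals involve different unknowns, branch over $\xi=\zeta\xi'$ and $\zeta=\xi\zeta'$, and over compatible classes of the new unknown. Substitute everywhere and cancel the common leading literal.

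The output set of a state is the union of those of its successors. No rule increases the number of unknowns or equations, and each unknown still occurs at most twice. So there are finitely many states up to renaming, and the reachable ones can be listed.

Along a fixed solution, each rule decreases the total length of the unknowns plus the numbers of unknowns and equations. Every solution therefore reaches a state without equations. These states give the required sets. Their output words are original output values, hence reduced. Parikh's theorem gives the last assertion. ∎

### B.3 Proof of Theorem 3

**Step A: Path equations.** Take the labelled complex of Lemma 1. By homotopy extension inside the labels, any solution can be deformed so that vertices map to vertices and edges map to edge paths.

Enumerate the vertex images. Replace each label by the component containing the images of its simplex's vertices, and reject the choice if there is no such component.

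A solution on the 2-skeleton exists exactly when one can choose paths $w_e$ in $N(e)$, with the prescribed ends, such that

$$w_{e_1}w_{e_2}w_{e_3}\text{ is null-homotopic in }N(\sigma)\tag{2}$$

for each triangle $\sigma$ with oriented boundary $e_1e_2e_3$.

For $p=1$ there are no equations. For $S\le3$, each label is contractible or a circle. Its higher homotopy groups vanish, so solutions on the 2-skeleton extend. The class of each $w_e$ is either unique or given by one free integer. Thus (2) is an integer linear system, which is decidable.

Now let $(p,S)=(2,4)$. Each $w_e$ occurs at most twice. Write $K_4$ for the 1-skeleton of $\Delta$, and call $K_4$ minus an edge a *theta*. A connected label is of one of three kinds:

- the graph $K_4$;
- a *rank-two* label, meaning a theta or $K_4$ with one triangle filled;
- a label with fundamental group $\mathbb Z$ or trivial.

**Step B: Restricting to proper subgraphs.** Suppose $N(e)\supset K_4$ and $e$ lies in two triangles $\sigma,\sigma'$. Their equations say that $w_e\simeq u$ in $N(\sigma)$ and $w_e\simeq u'$ in $N(\sigma')$, where $u,u'$ are formed from the other edges.

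The kernel of $\pi_1K_4\to\pi_1(N(\sigma)\cup N(\sigma'))$ is the product of the two separate kernels. So a suitable $w_e$ exists exactly when $u\simeq u'$ in the union. We may therefore replace both triangle labels by their union. Repeat until nothing changes.

Now consider an edge $e$ of a triangle not labelled $K_4$. If $N(e)\supset K_4$, all triangles at $e$ have the same label, and that label contains a filled triangle. We can push $w_e$ across this triangle so that it avoids one side. In all cases, we may restrict $w_e$ to a proper subgraph of $K_4$ contained in the adjacent triangle labels.

**Step C: Eliminating the label $K_4$.** Apply Lemma 2 to the equations labelled $K_4$, using the free group on the six edges and trivial $H$. The outputs are the unknowns shared with other equations. Substitute each resulting list of terms into those other equations.

There is no cancellation, so each new unknown is, up to reversal, a subpath of every output in which it occurs. Branch over its first and last letters, and erase it if it is empty. This gives finitely many systems in which:

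- no equation has label $K_4$;
- each unknown $z$ occurs at most twice;
- $z$ ranges over a regular set of reduced paths with fixed ends in a connected proper subgraph $G_z\subset K_4$;
- $G_z$ is contained in the label of every equation involving $z$.

**Step D: Rank-two equations.** Let $\Theta_0$ consist of two vertices joined by three edges. Let $\mathbb F$ be free on these edges, and let $H=\operatorname{Aut}\Theta_0$.

For each rank-two complex $N$, fix a homotopy equivalence $\Phi_N:N\to\Theta_0$. It contracts the filled triangle or, for a theta, one edge at each vertex of degree two. Applying $\Phi_N$ turns an equation labelled $N$ into an equation in $\mathbb F$. An occurrence of $z$ in that equation has one of two types.

*(a) $G_z$ is a theta that does not contain the boundary of a filled triangle of $N$.* Then $\Phi_N$ maps the three arcs of $G_z$ onto the three edges of $\Theta_0$. Its restriction is homotopic to $h\circ\Phi_{G_z}$ for some $h\in H$. Hence

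$$\Phi_N(z)=c\,h(\hat z)\,c',\qquad\hat z:=\Phi_{G_z}(z),$$

with computable constants $c,c'$. We use $\hat z$ as the unknown. It determines $z$, and the signed edge counts of $z$ are affine functions of the abelianization of $\hat z$.

*(b) All other occurrences.* The image of $\pi_1G_z$ in $\pi_1N$ is trivial or generated by one simple cycle. Under $\Phi_N$ this cycle uses each edge of $\Theta_0$ at most once, so it is either trivial or nonzero in homology. Two paths in $G_z$ with the same ends therefore have equal images under $\Phi_N$ exactly when those images have equal abelianizations.

Replace the occurrence by a fresh unknown $z'$ ranging over the images of all such paths. Add the linear condition that $z'$ and $\Phi_N(z)$ have the same abelianization.

**Step E: Combination.** The new unknowns have regular ranges by Benois' theorem. An equation whose label has cyclic fundamental group is a linear condition on signed edge counts.

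We are left with a system as in Lemma 2, together with linear conditions. Any unknown of that system which enters a linear condition occurs at most once in the system, so it can be made an output. A path $z$ with no occurrence of type (a) enters only through its edge counts, which range over a semilinear set. Lemma 2 and Presburger arithmetic now decide solvability. ∎

## C Proof of Theorem 4

### C.1 Realizing a Labelled Complex by Data Weighting

Let $X$ be the standard simplex in $\mathbb R^{p+1}$, with a rational triangulation $K$ and nonempty labels. We construct an instance with $\rho_{\rm rob}=2/S$ if $K$ has a solution, and $\rho_{\rm rob}=1/S$ otherwise.

**Step A: Construction.** Let $\beta_\sigma$ be the coordinates of the barycentric subdivision of $K$, and put $\eta=1/(p+2)$. For $I\ne\emptyset$, define

$$O_I=\bigcup_{\sigma:\,I\in N(\sigma)}\{\beta_\sigma>0\},\qquad V_I=\bigcup_{\sigma:\,I\in N(\sigma)}\{\beta_\sigma\ge\eta\}.$$

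The solutions of $K$ are exactly the sections of $(O_I)$, and $V_I$ is a compact subset of $O_I$.

Choose a rational polynomial $P_I$ that exceeds $1$ on $V_I$ and is negative on both $X\setminus O_I$ and $\{\|u\|\ge2\}$. One exists by Weierstrass approximation, followed by subtraction of $(\|u\|^2/2)^k$ for large $k$. It can be found by enumeration and quantifier elimination. Put

$$\theta(t)=t_+^4-3(t-1)_+^4+3(t-2)_+^4-(t-3)_+^4,\qquad m_I=\theta\circ P_I .$$

The function $\theta$ is convex and $C^3$, and it vanishes exactly on $(-\infty,0]$. It satisfies $\theta(1)=1$ and $0\le\theta'\le24$, and $\theta''$ is supported on $[0,3]$. Each $m_I$ has compact support.

Write $y=(u,v)$, with $u\in\mathbb R^{p+1}$ and $v=(v_I)_{I\subset[S]}$, including $I=\emptyset$. Define

$$\psi=\theta\Big(\sum_Iv_I-1\Big)+\theta\Big(1-\sum_Iv_I\Big)+\sum_I\theta(-v_I)+\sum_{I\ne\emptyset}\theta\big(v_I-m_I(u)\big),$$

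$$\ell_n=\psi+\kappa\|u-e_n\|^2,\qquad f_s=1+\theta\Big(1-S\sum_{I\not\ni s}v_I\Big),$$

where $\kappa$ is a computed integer exceeding $12\sum_I\sup\|\nabla^2m_I\|$.

The Hessian of $\theta(v_I-m_I(u))$ is a positive semidefinite matrix minus $\theta'\nabla^2m_I$ in the $u$-block. So each $\ell_n$ is convex, and the derivative bounds follow from those of $\theta$ and $m_I$. Each $f_s$ is a convex monotone function of an affine form, hence also quasiconcave.

The gap is $\gamma=\psi+\kappa\|u-x\|^2$. Therefore

$$\mathcal M(x)=\{(x,v):v\text{ is a probability vector and }v_I\le m_I(x)\text{ for }I\ne\emptyset\}.$$

On $\mathcal D$ we have $1\le f_s\le2$, and $v=e_\emptyset$ gives $F=\mathbf 1$. Every $x$ lies in some $V_{\{s\}}$, where $v=e_{\{s\}}$ is feasible and gives $f_s=2$. This proves properties 1 and 2.

**Step B: The unsolvable case.** Let $t>1/S$ and $x\in C_I$. Some feasible $v$ has $\sum_{J\not\ni s}v_J<1/S$ for all $s\in I$. By the union bound, $v_J>0$ for some $J\supset I$. Then $m_J(x)>0$, so $x\in O_J\subset O_I$.

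Thus $(O_I)$ is a family of neighborhoods of the $C_I$ without a section. Theorem 2 gives $\rho_{\rm rob}<t$ for every $t>1/S$, so $\rho_{\rm rob}=1/S$.

**Step C: The solvable case.** Let $\omega$ be a solution, and let $r(x)$ have coordinates proportional to $(\beta_\sigma(x)-\eta)_+$. If $I\subset\operatorname{supp}\omega(r(x))$, then $r(x)\in O_I$. Hence $x\in V_I$ and $m_I(x)\ge1$.

Using (1), put $v_I^*(x)=\nu_I(\omega(r(x)))$ and $v^*_\emptyset=0$. Then $x\mapsto(x,v^*(x))$ is an exact continuous solver. It has $f_s=2$ for every $s$ in the smallest set of the chain. So $\rho_{\rm rob}=2/S$.

For property 4, take a smooth compactly supported $\tilde v$ within $\epsilon$ of $v^*$ on $X$, and put

$$R(u,v)=\sqrt{1+\|v-\tilde v(u)\|^2}+\epsilon^2\|v\|^2+\kappa'\|u\|^2 .$$

The Hessian argument of Step A makes $R$ strongly convex for large $\kappa'$. The regularized minimizer $(u,v)$ satisfies $\gamma+\mu R(u,v)\le\mu R(x,v^*(x))$. Uniformly in $x$, this gives first $\|u-x\|=O(\sqrt\mu)$ and then

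$$\sqrt{1+\|v-\tilde v(u)\|^2}\le1+2\epsilon^2+O(\sqrt\mu).$$

Hence $\|v-v^*(x)\|=O(\epsilon)$ for small $\mu$. The $f_s$ are Lipschitz, so rescaling $\epsilon$ proves property 4.

### C.2 Undecidable Labelled Complexes

It suffices to construct polygonal labelled complexes $Z$, with nonempty labels, that embed piecewise linearly in $\mathbb R^p$. Indeed, exhaustive search then finds a rational triangulation of $X$ containing a subdivision of $Z$. Each simplex inside $Z$ inherits the label of the smallest cell containing it, and all other simplices receive $\Delta$. By Tietze's theorem, solvability is unchanged.

This argument also allows $p$ and $S$ to increase. So only $(3,4)$ and $(2,5)$ need proof.

Let $\Theta$ be the graph with spanning tree $\{12,13,14\}$ and further oriented edges $a=23$ and $b=24$. Its fundamental group is $\mathbb F(a,b)$. We can force a segment to spell a given word by subdividing it and labelling the pieces with successive vertices and edges of the corresponding loop.

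**Case $(p,S)=(3,4)$.** Let $\chi_a$ be the exponent sum of $a$, and let $\chi$ be the total exponent sum. Filling triangle $124$ kills $b$, so it induces $\chi_a$. Adding triangles $134$ and $234$ instead imposes $a=b$, so it induces $\chi$.

Consider a system of conditions

$$W=1,\qquad\chi_a(W)=0,\qquad\chi(W)=0,$$

where each $W$ is a word in $a$, $b$ and unknown elements of $\mathbb F(a,b)$. Build a complex as follows.

- For each unknown, take an oriented segment labelled $\Theta$, with both ends labelled by vertex $1$.
- For each condition, take a polygon labelled by $\Theta$ or by the appropriate enlargement. Give it one side for each symbol of $W$, and separate these by sides labelled by vertex $1$.
- Force the side of a constant to spell that constant.
- Label the side of an unknown by $\Theta$. Join it to that unknown's segment, with the appropriate orientation, by a rectangle labelled $\Theta$. Label the two remaining sides of the rectangle by vertex $1$.

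Each rectangle expresses a homotopy of based loops, and each polygon expresses its condition. So the complex is solvable exactly when the system is.

The complex embeds in $\mathbb R^3$. Place the segments and polygons in disjoint balls, and run the rectangles as thin bands along disjoint arcs. Bands at a common segment meet like the pages of a book.

Solvability over $\mathbb Z$ of systems of equations $n=1$, $n+m=k$ and $nm=k$ is undecidable (Matiyasevich, 1993). Represent each integer variable $n$ by an unknown $A_n$ that commutes with $a$, so that $A_n=a^n$. The first two equation types become $A_na^{-1}=1$ and $A_nA_mA_k^{-1}=1$. For a product, introduce an unknown $E$ and require

$$[E,A_nb]=1,\qquad\chi_a(EA_k^{-1})=0,\qquad\chi(EA_k^{-1}A_m^{-1})=0.$$

The element $a^nb$ is not a proper power, so it generates its centralizer. Thus $E=(a^nb)^j$ for some integer $j$. The other two conditions read $k=nj$ and $(n+1)j=k+m$. They can hold exactly when $k=nm$. This proves undecidability for $(3,4)$.

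**Case $(p,S)=(2,5)$.** Fix a group $G=\langle a,b\mid r_1,\dots,r_m\rangle$ with undecidable word problem. It exists by the Novikov–Boone theorem and the two-generator embedding theorem (Lyndon & Schupp, 1977, Chapter IV).

A zigzag of complexes $N_0\subset N_1\supset N_2\subset\cdots$ labels concentric circles in the plane and the annuli between them. A solution is then a sequence of free homotopies of loops.

For distinct $i,j\le4$, let $\Theta_{ij}$ be $\Theta$ together with the path $i\to5\to j$. Call the new generator $d$, so that $\pi_1\Theta_{ij}=\mathbb F(a,b,d)$.

Suppose $jk$ is an edge of $\Theta$ and $k\ne i$. Adding triangle $5jk$ gives a complex that collapses onto both $\Theta_{ij}$ and $\Theta_{ik}$. This *slide* fixes $a,b$ and identifies the new generator with $dc$, where $c$ is the letter of $jk$, or $1$ for a tree edge. The end $i$ can slide in the same way.

Tree edges alone connect all twelve ordered pairs $(i,j)$:

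$$23\to13\to43\to41\to42\to12\to32\to31\to34\to14\to24\to21.$$

These slides leave $d$ unchanged. Given a word $r$, we can therefore process its letters in order. For each letter, use tree slides to place $i$ at $1$ and $j$ at the letter's tail, then slide $j$ across the letter. Finally return to $(1,2)$. This is a zigzag of homotopy equivalences from $\Theta_{12}$ to itself, whose final generator is $dr$.

Let $\Lambda$ be $\Theta_{12}$ with triangle $125$ filled. It collapses onto $\Theta$ and kills the extra generator. Consider the annulus labelled

$$\Theta\subset\Lambda\supset\Theta_{12}\ \cdots\ \Theta_{12}\subset\Lambda\supset\Theta,$$

with the zigzag for $r$ in the middle. It has a solution with boundary loops $w,w'$ exactly when some $\tilde w\in\mathbb F(a,b,d)$ has $\tilde w|_{d=1}$ conjugate to $w$ and $\tilde w|_{d=r^{-1}}$ conjugate to $w'$.

The pairs $(\tilde w|_{d=1},\tilde w|_{d=r^{-1}})$ form the subgroup generated by $(a,a)$, $(b,b)$ and $(1,r)$. This is the set of pairs that agree modulo the normal closure $\langle\!\langle r\rangle\!\rangle$. So the annulus expresses exactly conjugacy modulo $r$.

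Nest these annuli for $r_1,\dots,r_m$. Force the outer circle to spell a given nonempty word $w$, and label the central disc by $\Theta$. Any solution shows that $w=1$ in $G$.

Conversely, if $w=1$ in $G$, then $w=n_1\cdots n_m$ with $n_k\in\langle\!\langle r_k\rangle\!\rangle$. The successive loops $n_{k+1}\cdots n_m$ give a solution. This proves undecidability for $(2,5)$.

Together with Section C.1, the two cases prove property 3. In both, the solvable inputs form a recursively enumerable but undecidable set. Its complement is therefore not recursively enumerable, as claimed in Remark 3. ∎
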